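# Accelerated Stochastic Optimization Beyond the Top Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method for stochastic convex optimization whose gradient complexity depends on the whole curvature spectrum, while noise contributes only the unavoidable additive term. When the losses are convex and one sample can be evaluated at two points, its complexity is optimal among deterministic methods for every spectrum, up to one logarithm on the noiseless term. For example, if an unknown matrix $H$ bounds the Hessian, the error is $O(\mathrm{tr}(H)D^2/T^3+\sigma D/\sqrt T)$. With only independent gradients and bounded noise, the same holds with $T^{5/2}$ in place of $T^3$. Both results have parameter-free versions.

## 1 Introduction

We study the minimization of a convex function $f:\mathbb R^n\to\mathbb R$ from stochastic gradients of variance $\sigma^2$. If $f$ is $\beta$-smooth and has a minimizer within distance $D$ of the starting point, Lan's method [2] reaches error $\varepsilon$ after

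$$O\big(\sqrt{\beta D^2/\varepsilon}+\sigma^2D^2/\varepsilon^2\big)\tag{1}$$

gradient evaluations. Kreisler, Ivgi, Hinder and Carmon [1] showed that their extragradient method, U-DoG, nearly attains (1) without tuning.

The first term of (1) counts the sequential steps that no batch size can remove, and it charges every direction with the largest curvature. Yet in logistic regression with normalized covariates, an example discussed in [1], the Hessian has bounded trace, so few directions are strongly curved. Conjugate gradients and cutting planes exploit such structure when gradients are exact. Averaging each gradient until these methods apply *multiplies* their cost by $\sigma^2D^2/\varepsilon^2$. We ask whether the two costs can be added instead.

**Our contribution.** We show that they can. U-DoG uses the difference of its two gradients only to set step sizes. We observe that, if both gradients come from the same convex loss, this difference defines a cutting plane whose noise averages out over the run. Our method, XCut, applies such cuts to a log-concave distribution whose mean serves as the iterate.

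- With shared samples, we obtain the additive bound (Theorem 1) and a nearly matching lower bound (Proposition 3).
- With the independent samples of [1], we still improve on (1) polynomially when the spectrum decays (Theorem 2).
- Up to logarithms and a low-order term, both results hold given only the inputs of U-DoG (Theorem 3).

| Method | Samples | Gradient evaluations |
|---|---|---|
| Lan [2] | independent | $O(\sqrt{\lambda_1D^2/\varepsilon}+S)$ |
| U-DoG [1] | independent | $\widetilde O(\sqrt{\lambda_1D^2/\varepsilon}+S+bD/\varepsilon)$ |
| Marsden et al. [10] | independent | $\widetilde O(n+nS)$ |
| Theorem 2 | independent | $O(\min_k\{k^2\Lambda^2+\sqrt{\lambda_kD^2/\varepsilon}\}+S)$ |
| Theorem 1 | shared | $O(k_\varepsilon\Lambda+S)$ |
| Lower bound | shared | $\Omega(k_\varepsilon+S)$ |

*Table 1. Complexity when $\nabla^2f\preceq H$, where $H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ (zero beyond index $n$). Here $S=\sigma^2D^2/\varepsilon^2$, $\Lambda=\log(\lambda_1D^2/\varepsilon)$, $k_\varepsilon=\min\{k\ge1:\lambda_kD^2\le\varepsilon k^2\}$, and $b$ is a loose noise bound.*

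### 1.1 Related work

**Adaptive acceleration.** UniXGrad [3], U-DoG [1] and later methods [4, 5] adapt to the parameters in (1) but keep its form. Martínez-Rubio and Orabona [6] adapt to the best of finitely many norms using exact gradients.

**Spectrum-dependent rates.** Conjugate gradients pay additively for outlying eigenvalues of a quadratic [7]. Liu et al. [8] obtain $\widetilde O(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ for $\mu$-strongly convex quadratics, and weaker bounds under a Lipschitz Hessian. Obozov and Gasnikov [9] determine the joint dependence on dimension and accuracy. These bounds assume exact gradients. The contribution we claim concerns $\sigma>0$.

**Stochastic cutting planes.** Building on [11], Marsden et al. [10] ask whether $\widetilde O(n+S)$ queries suffice under a variance bound, and prove this for isotropic noise. Corollary 1 proves it for arbitrary finite-variance noise when samples are shared. Their question concerns independent samples, and we do not settle that case.

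**Borrowed techniques.** Cutting through a centroid goes back to Levin and Newman [12]. The view of gradient descent as exponential weights with a Gaussian prior appears in [13], and [14] mixes cuts with first-order steps. We also use convex models of sampled losses [15], contracted objectives [16], damped momentum [17] and same-sample extragradients [18]. Setting the step size from a separate gradient draw is taken from [1].

## 2 Preliminaries and algorithmic framework

**Basic notation.** We start at $x_0=0$ and write $B(r)$ for the Euclidean ball of radius $r$ around it. Let $\|v\|_P^2=v^\top Pv$ and $[r]_+=\max\{r,0\}$.

**Assumption 1** (made throughout). The function $f:\mathbb R^n\to\mathbb R$ is convex, with minimizer $x_\star$, minimum $f_\star$ and $d_0=\|x_\star\|$. The mean $\nabla f(x):=\mathbb E\,\mathcal G(x)$ of the oracle $\mathcal G$ is a subgradient of $f$ at $x$. Oracle calls are independent unless stated otherwise.

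**Definition 1.** The function $f$ is *$(\beta,L,\Gamma)$-regular* on a set if some matrix $0\prec P\preceq I$ with $\log\det P^{-1}\le\Gamma$ satisfies, for all $x,x'$ in the set,

$$\|\nabla f(x)-\nabla f(x')\|_P^2\le\beta\langle\nabla f(x)-\nabla f(x'),x-x'\rangle+L^2 .$$

The matrix $P$ discounts difficult directions, and $\Gamma$ is the price of the discount. Our algorithms never see $P$. There are three basic examples.

- **(E1)** With $P=I$, a $\beta$-smooth function is $(\beta,0,0)$-regular and a $G$-Lipschitz function is $(0,2G,0)$-regular.
- **(E2)** Call $f$ *$H$-smooth* if $f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac12\|x'-x\|_H^2$ for all $x,x'$. For any $\beta>0$, such an $f$ is regular with $L=0$ and $\Gamma=\sum_i[\log(\lambda_i/\beta)]_+$. Indeed, obtain $H'$ from $H$ by raising all eigenvalues below $\beta$ to $\beta$. Co-coercivity in the norm $\|\cdot\|_{H'}$ gives the inequality with $P=\beta H'^{-1}$.
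- **(E3)** For $0<L\le2G$, a $G$-Lipschitz function is $(0,L,2n\log(2G/L))$-regular, with $P=(L/2G)^2I$.

**Algorithm 1 (XCut template).** The inputs are $D,\varepsilon>0$, integers $K\le T$, and a rule for choosing cuts. Set

$$\eta=2^{-9},\qquad c=2^{-17},\qquad \tau=2^{21}D/\sqrt K,\qquad \alpha=K/(\varepsilon T^2).$$

Start from $p_0=\mathcal N(0,\tau^2I)$, $A_0=0$ and $y_0=0$. For $t=0,\dots,T-1$:

1. Let $z$ and $\Sigma$ be the mean and covariance of $p_t$. Let $a>0$ solve $a^2=\alpha(A_t+a)$, and set $s=a/(A_t+a)$.
2. Set $x=(1-s)y_t+sz$. Draw $\hat m\sim\mathcal G(x)$ and set $\mu=a\|\hat m\|_\Sigma$.
3. Set $z^+=z-\eta a\Sigma\hat m/(1+\mu)$ and $x^+=(1-s)y_t+sz^+$. Draw $\hat g\sim\mathcal G(x^+)$ and set $\rho=a\|\hat m-\hat g\|_\Sigma$.
4. Set $\kappa=c/(1+\mu+\rho)$, $w=\kappa a$, $A_{t+1}=A_t+w$ and $y_{t+1}=(A_ty_t+wz^+)/A_{t+1}$.
5. Draw a fresh $g\sim\mathcal G(x^+)$ and choose a cut $h\in\mathbb R^n$. Set $\tilde p\propto p_t\,e^{-wM}$, where
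$$M(u)=\langle g,u-z^+\rangle+[\langle h,u-z\rangle]_+ .$$
6. Let $v$ minimize $\log\mathbb E_{\tilde p}\,e^{\langle v,u\rangle}+D\|v\|$, and set $p_{t+1}\propto\tilde p\,e^{\langle v,u\rangle}$.

Return $y_T$. We omit the index $t$ on quantities local to an iteration.

**Presenting XCut.** If all cuts are zero, $p_t$ stays Gaussian and the method is an averaged, projected extragradient scheme resembling UniXGrad. A nonzero cut removes mass on one side of the mean. The draws $\hat m$ and $\hat g$ fix the weight $w$ before $g$ and $h$ are seen.

## 3 Analysis for a general cut

In this section $d_0\le D$, $K\ge2^{24}$, and $f$ is $(\beta,L,\Gamma)$-regular on $B(2D)$ with matrix $P$. All statements hold for every realization of the gradients. The proofs are in Appendix A.

### 3.1 A single-step bound

Let $Q=\mathcal N(x_\star,\tau^2P)$, $\psi(r)=r^2/(1+r)$ and $c_\star=c^2/64=2^{-40}$. Define

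$$\Phi_t=A_t(f(y_t)-f_\star)+\mathrm{KL}(Q\|p_t),\qquad R_t=\frac{\kappa\eta}8\big(\psi(\mu)+\psi(\rho)\big),$$

$$U=\frac{f((1-s)y_t+sx_\star)-f(x^+)}{s},\qquad \Delta=\nabla f(x)-\nabla f(x^+),\qquad\gamma=\tau^2\beta\alpha=\frac{2^{42}\beta D^2}{\varepsilon T^2}.$$

**Lemma 1.** We have $\Phi_0\le c_\star K/8+\Gamma/2$. In every iteration, $\Sigma\preceq\tau^2I$, $\|z\|\le D$, $a\le K/(\varepsilon T)$, and $x,x^+,y_{t+1}\in B(2D)$. Moreover,

$$a\tau\|\Delta\|_P\le\sqrt{\gamma\,a\|\Delta\|_\Sigma\min\{1,\mu\}}+a\tau L.\tag{2}$$

**Proposition 1.** For any cut $h$,

$$\begin{aligned}\Phi_{t+1}-\Phi_t+R_t\le{}& w\big(M(x_\star)-U\big)+\kappa\eta\big(5\psi(\rho)-\tfrac18\psi(\mu)\big)+a^2\tau^2\|g-\hat g\|^2\\&+w\tau\|h\|_P-\tfrac1{16}\min\{w\|h\|_\Sigma,\tfrac1{16}\}.\end{aligned}\tag{3}$$

The term $\psi(\rho)$ is the usual extragradient error. A cut $h\approx\Delta$ cancels it through the last term, however large the curvature. The price is $\|h\|_P$, which by (2) involves only the discounted curvature. The next lemma controls the first term.

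**Lemma 2.** Let $\varphi$ be any convex function with subgradients $m$ at $x$ and $g$ at $x^+$. Then for all $u$,

$$\langle g,u-z^+\rangle+[\langle m-g,u-z\rangle]_+\le\frac{\varphi((1-s)y_t+su)-\varphi(x^+)}s .$$

The left side is nonlinear in the gradients, but the right side is *linear* in $\varphi$. We can therefore apply the lemma to a sampled loss and take expectations without incurring a bias.

### 3.2 From the potential to suboptimality

**Proposition 2.** If $\Phi_T+\sum_{t<T}R_t\le c_\star K$, then $f(y_T)-f_\star\le\varepsilon$.

The reason is that every iteration either contributes a constant to $\sum_tR_t$ or increases $A_t$ at the accelerated rate.

## 4 Analysis in the stochastic case

Below, $C\ge2^{48}$ is a sufficiently large universal constant. The proofs are in Appendix B.

### 4.1 Analysis with shared samples

**Assumption 2.** We have $f=\mathbb E\,F(\cdot;\zeta)$ with each $F(\cdot;\zeta)$ convex, and $\mathcal G(x)=\nabla F(x;\zeta)$ is a subgradient of the sampled loss. One sample $\zeta$ may be evaluated at two points. On $B(2D)$, $\mathbb E\|\mathcal G(x)-\nabla f(x)\|^2\le\sigma^2$.

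This covers mini-batch training with any convex loss. The individual losses need not be smooth.

**Theorem 1.** Let Assumption 2 hold, let $d_0\le D$, and let $f$ be $(\beta,L,\Gamma)$-regular on $B(2D)$. Run XCut with $K=T$, taking $g=\nabla F(x^+;\zeta)$ and $h=\nabla F(x;\zeta)-g$ for a fresh sample $\zeta$. If

$$T\ge C\Big(1+\Gamma+\sqrt{\frac{\beta D^2}\varepsilon}+\frac{(\sigma+L)^2D^2}{\varepsilon^2}\Big),$$

then $f(y_T)-f_\star\le\varepsilon$ with probability at least $3/4$. The method uses $4T$ gradient evaluations.

### 4.2 From shared to independent samples

**Assumption 3.** On $B(2D)$, $\|\mathcal G(x)-\nabla f(x)\|\le\sigma$ almost surely.

With independent gradients, noise biases the hinge in $M$, and reducing the bias requires a batch. We therefore cut rarely, at random times, and scale up each cut to compensate.

Set $K=\lfloor\sqrt T\rfloor$ and $\theta=2^{-23}\varepsilon\sqrt{T/K}$. Call an iteration *active* if $\rho\ge\max\{a\theta,\mu/40\}$. In an active iteration, we *make a cut* with probability $\pi=\rho/(1+\mu+\rho)$. To do so, we average $K$ fresh gradients at $x$, subtract the average of $K$ fresh gradients at $x^+$ to obtain $\bar\Delta$, and set $h=\bar\Delta/\pi$. In all other cases $h=0$. If a $(K+1)$-st cut is requested, we stop and return the current $y_t$.

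**Theorem 2.** Let Assumption 3 hold, let $d_0\le D$, and let $f$ be $(\beta,L,\Gamma)$-regular on $B(2D)$. If

$$T\ge C\Big(1+\Gamma^2+\sqrt{\frac{\beta D^2}\varepsilon}+\frac{(\sigma+L)^2D^2}{\varepsilon^2}\Big),$$

then this version of XCut has error at most $\varepsilon$ with probability at least $3/4$. It uses at most $5T$ independent gradient evaluations.

### 4.3 Corollary: spectra, dimension and mini-batches

**Corollary 1.** Let $d_0\le D$ and $S=\sigma^2D^2/\varepsilon^2$. The following numbers of gradient evaluations suffice for error $\varepsilon$ with probability $3/4$.

| Objective | Assumption 2 | Assumption 3 |
|---|---|---|
| $H$-smooth, $\varepsilon\le\lambda_1D^2/4$ | $O(k_\varepsilon\Lambda+S)$ | $O(\min_k\{k^2\Lambda^2+\sqrt{\lambda_kD^2/\varepsilon}\}+S)$ |
| $H$-smooth | $O(1+(\mathrm{tr}(H)D^2/\varepsilon)^{1/3}+S)$ | $O(1+(\mathrm{tr}(H)D^2/\varepsilon)^{2/5}+S)$ |
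| $G$-Lipschitz, $\varepsilon\le GD$ | $O(n\log(2GD/\varepsilon)+S)$ | $O(n^2\log^2(2GD/\varepsilon)+S)$ |

Consider logistic regression with covariates of norm at most one and batches of size $B$. Here $\mathrm{tr}(H)\le1/4$ and $\sigma^2\le1/B$, so Theorem 1 gives error $O(D^2/T^3+D/\sqrt{TB})$. For $D=1$ and $N$ examples in total, the error remains $O(N^{-1/2})$ for batches as large as $N^{5/6}$. When $\lambda_1$ is of constant order, (1) allows only $N^{3/4}$.

The first bound of the corollary is nearly tight for every $H$.

**Proposition 3.** Fix $H$, $D$, $\sigma$ and $\varepsilon\le\lambda_1D^2/4$. Suppose a deterministic method makes at most $t\ge1$ gradient evaluations. Suppose it has error at most $\varepsilon$ with probability $3/4$ on every $H$-smooth problem that satisfies Assumption 2 and $d_0\le D$. Then $t=\Omega(k_\varepsilon+S)$, even if the method knows $H$.

Here "deterministic" means that the oracle is the only source of randomness, as in Theorem 1.

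### 4.4 Removing the parameters

As in [1], suppose we know only a number $0<r_\epsilon\le d_0$ and a function $b$ with $\|\mathcal G(x)-\nabla f(x)\|\le b(x)$ almost surely. Grid search, as in [5, 19], produces a good candidate. To benefit from it using gradients alone, we visit the candidates in order of increasing radius and move toward each only as far as descent is certified.

**Theorem 3.** Let Assumption 2 (with $q=1$) or Assumption 3 (with $q=2$) hold on $B(4d_0)$. Let $b_\star$ and $G_\star$ be the suprema of $b$ and $\|\nabla f\|+2b$ on that ball. There is a method with inputs $(r_\epsilon,b,N,\delta)$ that uses at most $N$ gradient evaluations and has the following property for every $\varepsilon>0$. If $f$ is $(\beta,L,\Gamma)$-regular on $B(4d_0)$ and

$$N\ge C'\ell^7\Big(1+\Gamma^q+\sqrt{\frac{\beta d_0^2}\varepsilon}+\frac{(\sigma+L)^2d_0^2}{\varepsilon^2}+\frac{b_\star d_0}\varepsilon\Big),$$

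then its error is at most $\varepsilon$ with probability at least $1-\delta$. Here $C'$ is universal and $\ell=\log(e+N/\delta+d_0/r_\epsilon+G_\star d_0/\varepsilon)$.

With $\Gamma=0$, this has the form of U-DoG's smooth and non-smooth guarantees, including their low-order term.

### 4.5 Discussion: what do the bounds not cover?

1. **Computation.** We count gradient evaluations and treat the moments of $p_t$ and step 6 as exact. We do not analyze their numerical approximation, and the constants are far from practical.
2. **Independent samples.** We do not claim that the term $\Gamma^2$ is optimal.
3. **Rotating curvature.** One matrix $P$ must serve the whole ball. A bound on the Hessian's eigenvalues at each point separately does not supply this.

## References

1. I. Kreisler, M. Ivgi, O. Hinder, Y. Carmon. Accelerated parameter-free stochastic optimization. COLT, 2024.
2. G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
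3. A. Kavis, K. Levy, F. Bach, V. Cevher. UniXGrad. NeurIPS, 2019.
4. Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525.
5. Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, P. Zhao. Towards fully parameter-free stochastic optimization. arXiv:2604.16888.
6. D. Martínez-Rubio, F. Orabona. The radiant dissent of gradient descent methods. arXiv:2612.12891.
7. O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 1986.
8. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
9. M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
10. A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
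11. A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. NeurIPS, 2023.
12. A. Levin, *Soviet Math. Dokl.*, 1965; D. Newman, *J. ACM*, 1965.
13. D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT, 2018.
14. S. Bubeck, Y. T. Lee. Black-box optimization with a politician. ICML, 2016.
15. H. Asi, J. Duchi. Stochastic (approximate) proximal point methods. *SIAM J. Optim.*, 2019.
16. N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
17. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.
18. K. Mishchenko, D. Kovalev, E. Shulgin, P. Richtárik, Y. Malitsky. Revisiting stochastic extragradient. AISTATS, 2020.
19. A. Attia, T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.
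20. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
21. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
22. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
23. A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.

## A Proofs for Section 3

Since $M$ is convex, every $p_t$ and $\tilde p$ has the form required by Lemma 3 in Appendix C.

### A.1 Proof of Lemma 1

The formula for the divergence between Gaussians gives

$$\Phi_0=\frac{d_0^2}{2\tau^2}+\frac{\mathrm{tr}P-n-\log\det P}2\le\frac{c_\star K}8+\frac\Gamma2 .$$

Lemma 3(a) gives $\Sigma\preceq\tau^2I$.

Let $\Psi(v)=\log\mathbb E_{\tilde p}e^{\langle v,u\rangle}$. This function is smooth and convex, and it is coercive because $\tilde p$ has full support. Hence the minimizer in step 6 exists. Its optimality condition says that the mean $\nabla\Psi(v)$ of $p_{t+1}$ has norm at most $D$.

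Next, $\|\Sigma\hat m\|\le\tau\|\hat m\|_\Sigma$ gives $\|z^+-z\|\le\eta\tau\le D$. By induction, $x$, $x^+$ and $y_{t+1}$ are convex combinations of points of $B(2D)$.

We have $a_0=\alpha$ and $a_{t+1}(a_{t+1}-\alpha)=\alpha A_{t+1}\le a_t^2$. Therefore $a_{t+1}\le a_t+\alpha$, and $a\le\alpha T=K/(\varepsilon T)$.

Finally, $x-x^+=s(z-z^+)$ and $as=\alpha$. Regularity and Cauchy–Schwarz give

$$a^2\tau^2\|\Delta\|_P^2\le\gamma\,a\langle\Delta,z-z^+\rangle+a^2\tau^2L^2\le\gamma\eta\,a\|\Delta\|_\Sigma\frac\mu{1+\mu}+a^2\tau^2L^2,$$

which implies (2). ∎

### A.2 Proof of Proposition 1

**Function values.** The update satisfies $A_{t+1}y_{t+1}=(1-\kappa)A_ty_t+\kappa(A_t+a)x^+$, and the two coefficients sum to $A_{t+1}$. Since $w/s=\kappa(A_t+a)$, convexity gives

$$wU\le\kappa A_t(f(y_t)-f_\star)-\kappa(A_t+a)(f(x^+)-f_\star).$$

Applying convexity also at $y_{t+1}$, we obtain

$$A_{t+1}(f(y_{t+1})-f_\star)-A_t(f(y_t)-f_\star)\le-wU.\tag{4}$$

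**Divergence.** Step 6 changes the divergence from $Q$ by

$$\Psi(v)-\langle v,x_\star\rangle\le\Psi(v)+D\|v\|\le\Psi(0)=0.$$

Step 5 changes it by $w\,\mathbb E_QM+\log\mathbb E_{p_t}e^{-wM}$. Subadditivity of $[\cdot]_+$ gives

$$\mathbb E_QM\le M(x_\star)+\tau\|h\|_P.\tag{5}$$

**Normalizer.** Put $\nu=a\tau\|g-\hat g\|$ and write

$$M(u)=\langle g,z-z^+\rangle+\langle\hat g,u-z\rangle+\langle g-\hat g,u-z\rangle+[\langle h,u-z\rangle]_+ .$$

Apply Hölder's inequality with exponents $4,4,2$ to the last three terms, followed by Lemma 3(b), (a) and (c) respectively. Part (b) applies because $w\|\hat g\|_\Sigma\le\kappa(\mu+\rho)\le c$. The result is

$$\log\mathbb E_{p_t}e^{-wM}\le-w\langle g,z-z^+\rangle+24\kappa^2(\mu+\rho)^2+2\kappa^2\nu^2-\tfrac1{16}\min\{w\|h\|_\Sigma,\tfrac1{16}\}.\tag{6}$$

For $r\ge0$ we have $\mu r/(1+\mu)\le\psi(\mu)/4+4\psi(r)$, as one sees by considering $r\le\mu/4$ and $r>\mu/4$ separately. Since $a\|g-\hat m\|_\Sigma\le\rho+\nu$,

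$$a\langle g,z-z^+\rangle\ge\eta\,\frac{\mu^2-\mu\rho-\mu\nu}{1+\mu}\ge\eta\big(\tfrac12\psi(\mu)-4\psi(\rho)-4\nu^2\big).$$

Also,

$$24\kappa^2(\mu+\rho)^2\le48c\kappa(\psi(\mu)+\psi(\rho))\le\tfrac14\kappa\eta(\psi(\mu)+\psi(\rho)).$$

The first three terms on the right of (6) therefore sum to at most

$$-R_t+\kappa\eta\big(5\psi(\rho)-\tfrac18\psi(\mu)\big)+\nu^2 .$$

Combining this with (4) and (5) proves (3). ∎

### A.3 Proof of Lemma 2

Let $x^u=(1-s)y_t+su$. The subgradient inequality at $x^+$ gives

$$\varphi(x^u)-\varphi(x^+)\ge s\langle g,u-z^+\rangle.$$

Passing through $x$ instead gives

$$\varphi(x^u)-\varphi(x)+\varphi(x)-\varphi(x^+)\ge s\langle m,u-z\rangle+s\langle g,z-z^+\rangle .$$

The second lower bound equals the first plus $s\langle m-g,u-z\rangle$. Taking the larger of the two proves the claim. ∎

### A.4 Proof of Proposition 2

Suppose $\mu+\rho>1$. Then $r=\max\{\mu,\rho\}>1/2$, and

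$$R_t\ge\frac{\eta c}8\cdot\frac{r^2}{(1+r)(1+2r)}\ge\frac{\eta c}{96}.$$

Since $\Phi_T\ge0$ and $\eta cT/192>c_\star K$, this happens in fewer than $T/2$ iterations.

In every other iteration, $w\ge ca/2$ and $a\ge\sqrt{\alpha A_{t+1}}$, so

$$\sqrt{A_{t+1}}-\sqrt{A_t}\ge\frac w{2\sqrt{A_{t+1}}}\ge\frac{c\sqrt\alpha}4 .$$

Hence $A_T\ge c^2\alpha T^2/64=c_\star K/\varepsilon$, and $f(y_T)-f_\star\le\Phi_T/A_T\le\varepsilon$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

The quantities $w,x,x^+$ are determined before $\zeta$ is drawn. Lemma 2 with $\varphi=F(\cdot;\zeta)$ and $u=x_\star$ gives $\mathbb E_\zeta M(x_\star)\le U$. So the first term on the right of (3) has nonpositive mean.

Let $\xi$ be $a\tau$ times the sum of the norms of the four gradient errors in the iteration. Since $\Sigma\preceq\tau^2I$ and $P\preceq I$,

$$a\tau\|g-\hat g\|\le\xi,\quad a\|h\|_\Sigma\ge\rho-\xi,\quad a\|\Delta\|_\Sigma\le\rho+\xi,\quad a\tau\|h\|_P\le a\tau\|\Delta\|_P+\xi .$$

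By (2) and the AM–GM inequality,

$$a\tau\|\Delta\|_P\le(\rho+\xi)/64+16\gamma+a\tau L.$$

We also have $5\eta\psi(\rho)\le\rho/100$ and $\kappa\rho\le1/16$. The remaining terms on the right of (3) thus sum to at most

$$\kappa\Big(\frac\rho{100}+\frac{\rho+\xi}{64}+16\gamma+a\tau L+\xi-\frac{\rho-\xi}{16}\Big)+\xi^2\le\xi+\xi^2+\gamma+a\tau L .$$

Let $\omega=2^{21}(\sigma+L)D/(\varepsilon\sqrt T)$. Lemma 1 gives $a\tau(\sigma+L)\le\omega$, and $\mathbb E[\xi^2\mid\text{past}]\le16a^2\tau^2\sigma^2$. Summing over the iterations,

$$\mathbb E\Big[\Phi_T+\sum_tR_t\Big]\le\frac{c_\star T}8+\frac\Gamma2+T(4\omega+16\omega^2+\gamma).$$

For large $C$, the right side is at most $c_\star T/4$. The random variable on the left is nonnegative, so Markov's inequality and Proposition 2 finish the proof. ∎

### B.2 Proof of Theorem 2

We first analyze the method without its stopping rule. For large $C$, the hypothesis gives

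$$\tau(\sigma+L)\le\theta/1000,\qquad\gamma\le10^{-8},\qquad\Gamma\le c_\star K/8 .$$

By Lemma 1, $a^2\theta^2\le2^{-46}K/T$. In every iteration, $a^2\tau^2\|g-\hat g\|^2\le a^2\theta^2$.

Let $\mathbb E'$ denote expectation conditional on everything before step 5. We bound the other terms of (3) under $\mathbb E'$.

**Inactive iterations.** Here $h=0$, and Lemma 2 with $\varphi=f$ gives $\mathbb E'M(x_\star)\le U$. If $\rho<\mu/40$, then $5\psi(\rho)\le\psi(\mu)/8$, because $\psi(r)/r$ is increasing. Otherwise $\rho<a\theta$, and $5\kappa\eta\psi(\rho)\le a^2\theta^2$.

**Active iterations.** Here $a\tau(\sigma+L)\le\rho/1000$ and $\mu\le40\rho$. Positive homogeneity and Lemma 2 with $\varphi=f$ give

$$\mathbb E'M(x_\star)-U\le\mathbb E'|\langle\bar\Delta-\Delta,x_\star-z\rangle|\le2D\sigma\sqrt{2/K}\le\tau\sigma .$$

So the first term of (3) has mean at most $0.001\kappa\rho$. The second term is at most $0.01\kappa\rho$.

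Since $a\|\Delta\|_\Sigma\le\rho+2a\tau\sigma\le2\rho$, inequality (2) yields

$$\mathbb E'\,w\tau\|h\|_P\le\kappa\big(\sqrt{80\gamma}\,\rho+a\tau L+2a\tau\sigma\big)\le0.004\,\kappa\rho .$$

Finally, $a\|\bar\Delta\|_\Sigma\ge\rho-4a\tau\sigma\ge0.996\rho$ and $\pi=\kappa\rho/c$. Whenever a cut is made, $w\|h\|_\Sigma\ge0.996c$. The last term of (3) therefore has mean at most $-0.996\kappa\rho/16$.

These four bounds sum to at most $-\kappa\rho/32=-c\pi/32$.

**Conclusion.** Let $Z$ be the number of cuts made. Summing over the iterations,

$$\mathbb E\Big[\Phi_T+\sum_tR_t+\frac{cZ}{32}\Big]\le\frac{c_\star K}8+\frac\Gamma2+2^{-45}K\le\frac{c_\star K}4 .$$

With probability at least $3/4$, the quantity in brackets is at most $c_\star K$. On this event $Z\le K$, so the stopping rule is never triggered, and Proposition 2 applies. With the stopping rule, the number of evaluations is always at most $3T+2K^2\le5T$. ∎

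### B.3 Proof of Corollary 1

For the first row, apply (E2). In Theorem 1 take $\beta=\varepsilon k_\varepsilon^2/D^2\ge\lambda_{k_\varepsilon}$, which gives $\Gamma\le k_\varepsilon\Lambda$. In Theorem 2 take $\beta=\max\{\lambda_k,\varepsilon/D^2\}$, which gives $\Gamma\le k\Lambda$.

For the second row, (E2) gives $\Gamma\le\mathrm{tr}(H)/\beta$. Take $\beta=\mathrm{tr}(H)^{2/3}(\varepsilon/D^2)^{1/3}$ in Theorem 1 and $\beta=\mathrm{tr}(H)^{4/5}(\varepsilon/D^2)^{1/5}$ in Theorem 2.

For the third row, apply (E3) with $L=\varepsilon/D$. ∎

### B.4 Proof of Proposition 3

We use the following classical bound [22]. There is an integer $C_1$ such that, with $m=C_1t$, every deterministic method making $t$ exact first-order queries in $\mathbb R^m$ has error at least $\beta D^2/m^2$ on some $\beta$-smooth convex function with a minimizer in $B(D)$.

Suppose $m<k_\varepsilon$. Take $\beta=\lambda_m$, place the hard function on the span of the top $m$ eigenvectors of $H$, and make it constant in the orthogonal directions. The result is $H$-smooth, and the error is at least $\lambda_mD^2/m^2>\varepsilon$. Hence $t\ge k_\varepsilon/C_1$.

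For the noise term, let $e_1$ be a top unit eigenvector of $H$ and $\zeta\sim\mathcal N(0,\sigma^2)$. Consider

$$F_\pm(x;\zeta)=\frac{2\varepsilon}{D^2}\big(\langle e_1,x\rangle\mp D\big)^2+\zeta\langle e_1,x\rangle .$$

Both objectives are $H$-smooth, and no point is $\varepsilon$-optimal for both. All gradients of one sample are determined by the single number $\zeta\mp4\varepsilon/D$. The divergence between the two transcripts is therefore at most $32t\varepsilon^2/(\sigma^2D^2)$. Success requires total variation distance at least $1/2$, so Pinsker's inequality gives $t\ge S/64$. ∎

### B.5 Proof of Theorem 3

**Confidence intervals.** Let $\delta'=\delta/(4N)$. Take $m\ge2$ i.i.d. variables lying in an interval of length $W$, with variance $V$ and sample variance $\hat V$. By [23, Theorems 4 and 10], with probability at least $1-2\delta'$, their average is within

$$\mathrm{rad}=\sqrt{\frac{2\hat V\log(4/\delta')}m}+\frac{7W\log(4/\delta')}{3(m-1)}$$

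of their mean, and $\sqrt{\hat V}\le\sqrt V+W\sqrt{2\log(1/\delta')/(m-1)}$.

We form at most $N$ such intervals, each from fresh samples. All of these statements therefore hold together with probability at least $1-\delta/2$. We work on this event.

**Safe moves.** One oracle call gives $\hat G(x)=\|\mathcal G(x)\|+b(x)\ge\|\nabla f(x)\|$. Given points $x,x'$, a tolerance $\varepsilon'$ and a budget $T$, set

$$v=x'-x,\qquad J=\max\{1,\lceil\log_2(\hat G(x)\|v\|/\varepsilon')\rceil\},\qquad m=\lfloor(T-1)/J\rfloor .$$

If $m<2$, stay at $x$. Otherwise let $\phi(r)=f(x+rv)$, start from $[l,u]=[0,1]$, and bisect $J$ times as follows.

At the midpoint $r$, estimate $\phi'(r)=\langle\nabla f(x+rv),v\rangle$ from $m$ samples, using $W=2b(x+rv)\|v\|$. Set $l=r$ if the estimate plus $\mathrm{rad}$ is at most zero, and set $u=r$ otherwise. After the last bisection, move to $x+lv$.

Either $l=0$ or $\phi'(l)\le0$, so a safe move never increases $f$. Also, either $u=1$ or $\phi'(u)\ge-2\,\mathrm{rad}$. Finally, $\phi(l)-\phi(u)\le2^{-J}|\phi'(0)|\le\varepsilon'$. Thus, when $m\ge2$,

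$$f(x+lv)\le f(x')+\varepsilon'+2\max\mathrm{rad}.\tag{7}$$

**The method.** Compute $\hat G_0=\hat G(x_0)$, and return $x_0$ if it is zero. Set $x=x_0$ and $R=\lceil\log(2/\delta)\rceil$. For integers $i,j\ge1$ define

$$D_i=2^ir_\epsilon,\qquad\varepsilon_{ij}=2^{-j}\hat G_0D_i,\qquad T_{ij}=\Big\lfloor\frac N{20Ri^2j^2}\Big\rfloor .$$

Visit the finitely many pairs with $T_{ij}\ge C$ in lexicographic order. For each pair, repeat the following $R$ times:

1. Run XCut from $x_0$ with inputs $(D_i,\varepsilon_{ij},T_{ij})$.
2. Make a safe move from $x$ toward its output, with tolerance $\varepsilon_{ij}$ and budget $T_{ij}$.

Return the final $x$. The number of evaluations is at most $1+6R\sum T_{ij}\le N$, where the sum runs over visited pairs.

**Analysis.** If $\varepsilon\ge\hat G_0d_0$, then $x_0$ is $\varepsilon$-optimal, and so is the output.

Otherwise, choose $i,j$ with $d_0\le D_i\le2d_0$ and $\varepsilon/8<\varepsilon_{ij}\le\varepsilon/4$. Then $i,j,R=O(\ell)$, so $T_{ij}=\Omega(N/\ell^5)$. For large $C'$, Theorem 1 or Theorem 2 applies to this pair. With probability at least $1-4^{-R}\ge1-\delta/2$, one of its outputs $x'$ is $\varepsilon/4$-optimal.

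By Lemma 1 and the order of the pairs, $x'$ and all earlier candidates lie in $B(4d_0)$. Hence so does the segment from the current $x$ to $x'$. For this move, $J=O(\ell)$ and $m=\Omega(N/\ell^6)$, so for large $C'$,

$$\max\mathrm{rad}=O\big(\sigma d_0\sqrt{\ell/m}+b_\star d_0\ell/m\big)\le\varepsilon/4 .$$

By (7), the move reaches an $\varepsilon$-optimal point. Later moves do not increase $f$. ∎

## C An auxiliary lemma

**Lemma 3.** Let $u$ have density proportional to $\exp(-\|u\|^2/(2\tau^2)-V(u))$, where $V$ is finite and convex. Let $z$ and $\Sigma$ be its mean and covariance. Then, for all $v$:

- **(a)** $\Sigma\preceq\tau^2I$ and $\log\mathbb E\,e^{\langle v,u-z\rangle}\le\tau^2\|v\|^2/2$.
- **(b)** If $\|v\|_\Sigma\le1/2$, then $\log\mathbb E\,e^{\langle v,u-z\rangle}\le6\|v\|_\Sigma^2$.
- **(c)** $\log\mathbb E\,e^{-[\langle v,u-z\rangle]_+}\le-\frac1{16}\min\{\|v\|_\Sigma,\frac18\}$.

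*Proof.* The covariance bound is the Brascamp–Lieb inequality [20]. It also applies to every exponential tilt of the density. Hence the Hessian of the log moment generating function is at most $\tau^2I$, which proves (a).

For $v\ne0$, let $r=\|v\|_\Sigma$ and $X=\langle v,u-z\rangle/r$. This variable is log-concave with mean zero and variance one. By [21, Lemmas 5.5 and 5.7], its density is at most $1$ and $\mathbb P(|X|>t)\le e^{1-t}$.

The tail bound gives $\mathbb E|X|^j\le e\,j!$. For $r\le1/2$, it follows that

$$\mathbb Ee^{rX}\le1+e\sum_{j\ge2}r^j\le1+6r^2,$$

which proves (b).

The density bound gives $\mathbb E|X|\ge1/4$, so $\mathbb E[X]_+\ge1/8$. For $r\le1/8$,

$$\mathbb Ee^{-r[X]_+}\le1-r/8+r^2/2\le1-r/16 .$$

The left side decreases in $r$, so (c) follows for all $r$. ∎
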